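# Dynamic Revenue Sharing without Derivatives

Claude

*Autonomous unpublished manuscript*

## Abstract

An ad exchange that sells impressions for a publisher typically promises to keep no more than a fraction $\alpha$ of the revenue and to cover the publisher's opportunity cost $c$. Balseiro, Lin, Mirrokni, Paes Leme and Zuo (2017) describe the most profitable policy for repeated second price auctions when both promises must hold in expectation. They assume that bids are i.i.d. across auctions and that expected profit is quasi-concave in the reserve, with a unique maximizer. Their proof differentiates a Lagrangian dual function.

In this paper, we give an elementary proof under the same assumptions. The reserves that respect a given promise at the optimal profit level form an interval, and a single comparison shows that the point of this interval nearest to the proposed reserve is that reserve itself. No derivative, envelope theorem or minimax theorem is used.

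The published statement needs one correction: it can fail when the highest bid has an atom at a reserve that equals an adjusted cost lying below $c$. We prove it in all other cases, which include every instance where the derivative formula of the original proof holds. For the remaining case we give a counterexample, and we restore optimality by breaking ties at random.

## 1 Introduction

A publisher who sends an impression to an ad exchange gives up the value $c$ of using it elsewhere. The exchange auctions the impression and divides the proceeds under a contract with two clauses:

- the *revenue sharing constraint*: the publisher receives at least a fraction $1-\alpha$ of what the buyers pay;
- the *floor constraint*: the publisher receives at least $c$ per impression sold.

A reserve of $c/(1-\alpha)$ honors both clauses in each auction, but it turns away profitable sales. When auctions are repeated, the exchange can do better by honoring the clauses on average. The main theorem of Balseiro et al. [1, Theorem 4.1] says how. The exchange should pay a fixed mixture of the two amounts named in the contract and use the reserve that is best for that mixture. The right mixture is the one for which the resulting profit is smallest.

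It is easy to see that no feasible policy earns more than this one. The substance of the theorem is that the policy is itself feasible. In [1] this is read off from first-order conditions for the dual function, using a formula for its derivative that is stated without proof. In this paper, we obtain feasibility directly from quasi-concavity.

### 1.1 Our Results and Techniques

All results use the standing assumptions of [1]: bids are i.i.d. across auctions, and expected profit is quasi-concave in the reserve with a unique maximizer.

**Multi Period Revenue Sharing.** Theorem 3.2 establishes the optimality of the policy of [1], apart from the degenerate case discussed below. Fix one clause, and consider the reserves at which paying exactly according to that clause leaves at least the target profit. They form an interval. If we tilt the mixture toward the clause, the best reserve falls in this interval. The point of the interval nearest to the proposed reserve is therefore at least as good as that reserve under every such tilt, and hence also with no tilt. By uniqueness, the two points coincide.

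**Random Opportunity Costs.** The same tilt, combined with Fatou's lemma, gives the extension to i.i.d. costs that are independent of the bids, provided almost no cost is degenerate (Theorem 3.4).

**The Degenerate Case.** The exception arises when the highest bid equals the reserve with positive probability, and such a sale earns the exchange nothing while paying the seller less than $c$. It cannot be removed, because the statement in [1] is false for one such instance (Proposition 4.1). It never arises with atomless bids or with independent buyers. Whenever it does arise, the derivative formula of [1] fails, and a coin toss at the reserve yields an optimal policy (Proposition 4.2).

### 1.2 Related Work

**Revenue Sharing.** Gomes and Mirrokni [4] and Niazadeh et al. [9] study fee and revenue sharing rules in static double auctions. The dynamic model, the policy and the upper bound on profit are all due to Balseiro et al. [1]. Theirs is the only earlier proof of the theorem that we know. What is new here is the argument for feasibility and the treatment of atoms.

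**Minimax and Envelope Theorems.** Feasibility of the policy is a saddle point property, and we borrow two ideas from proofs of minimax theorems. Tilting an optimal strategy and examining the opponent's unique best response is a classical device; see Karlin [6] and Ekeland and Temam [2, Chapter VI]. Reasoning with connected level sets is the method of Joó [5]; see also Komiya [7] and Frenk and Kassay [3]. Reserves lie on a line, so these ideas reduce to choosing a nearest point. Milgrom and Segal [8] give conditions for derivative formulas of the kind used in [1]. We invoke no theorem from any of these works.

## 2 Preliminaries

**Setting.** An intermediary sells one item in each period $t=1,\dots,T$ to finitely many buyers, using a second price auction. The vectors of nonnegative bids are i.i.d. over time, and the bids within one auction may be correlated. Write $b^{\mathsf f}\ge b^{\mathsf s}$ for the two highest bids. With reserve $r\ge0$ and cost $k\ge 0$, the expected profit of one auction is

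$$\Pi(r,k)=\mathbb E\left[\mathbf 1\{b^{\mathsf f}\ge r\}\left(\max(r,b^{\mathsf s})-k\right)\right],$$

which is taken to be finite. We keep the hypotheses made in Sections 2 and 3 of [1].

**Assumption 2.1.** *For every $k\ge 0$, the function $\Pi(\cdot,k)$ is quasi-concave and has a unique maximizer $r^*(k)$.*

Two facts follow from the definition of $\Pi$. By dominated convergence, $\Pi(\cdot,k)$ is left-continuous, and its right limits satisfy

$$\Pi(r+,k)-\Pi(r,k)=(k-r)\,\mathbb P\{b^{\mathsf f}=r\}.\tag{1}$$

Also, for $r\le k$ the integrand of $\Pi(r,k)$ is at most $(b^{\mathsf s}-k)^+$, with equality at $r=k$. Uniqueness of the maximizer then gives

$$r^*(k)\ge k.\tag{2}$$

**Mechanism.** The seller's opportunity cost is $c\ge0$, and the intermediary's maximum share is $\alpha\in(0,1)$. Before seeing the bids of period $t$, a policy $\pi$ uses the history to choose a reserve $r_t^\pi$ and a payment rule $p_t^\pi:\mathbb R_+\to\mathbb R_+$. If $b_t^{\mathsf f}\ge r_t^\pi$, the winner pays $x_t^\pi=\max(r_t^\pi,b_t^{\mathsf s})$ and the seller receives $p_t^\pi(x_t^\pi)$. Expected revenue per period is at most $\Pi(r^*(0),0)$, so we may disregard policies whose expected payments are infinite.

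## 3 Multi Period Revenue Sharing Scheme

With both constraints imposed in expectation, the intermediary solves

$$\max_\pi\ \sum_{t=1}^T\mathbb E\left[\mathbf 1\{b_t^{\mathsf f}\ge r_t^\pi\}\left(x_t^\pi-p_t^\pi(x_t^\pi)\right)\right]\tag{3a}$$

$$\text{s.t.}\quad\sum_{t=1}^T\mathbb E\left[\mathbf 1\{b_t^{\mathsf f}\ge r_t^\pi\}\left(p_t^\pi(x_t^\pi)-(1-\alpha)x_t^\pi\right)\right]\ge0,\tag{3b}$$

$$\sum_{t=1}^T\mathbb E\left[\mathbf 1\{b_t^{\mathsf f}\ge r_t^\pi\}\left(p_t^\pi(x_t^\pi)-c\right)\right]\ge0.\tag{3c}$$

Here (3a) is the expected profit, (3b) is the revenue sharing constraint and (3c) is the floor constraint.

### 3.1 Mixed Payment Rules

For $\mu\in[0,1]$, define a payment rule and an adjusted cost by

$$p_\mu(x)\triangleq(1-\mu)c+\mu(1-\alpha)x,\qquad c(\mu)\triangleq\frac{(1-\mu)c}{1-\mu(1-\alpha)}.$$

Constraints (3c) and (3b) ask that the seller receive, in expectation, at least what $p_0$ and $p_1$ respectively would pay on the same sales. The expected profit of one auction with reserve $r$ and rule $p_\mu$ is

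$$U(r,\mu)\triangleq(1-\mu)\,\Pi(r,c)+\mu\alpha\,\Pi(r,0)=\big(1-\mu(1-\alpha)\big)\,\Pi\big(r,c(\mu)\big).\tag{4}$$

The first expression shows that $U$ is affine in $\mu$. The second shows that it is quasi-concave in $r$, with unique maximizer $r_\mu\triangleq r^*(c(\mu))$. The function minimized in [1] is

$$\hat\phi(\mu)\triangleq T\max_r U(r,\mu)=T\,U(r_\mu,\mu).$$

**Definition 3.1.** *A weight $\mu$ is* degenerate *if $r_\mu=c(\mu)<c$ and $\mathbb P\{b^{\mathsf f}=r_\mu\}>0$.*

The main result is the following form of [1, Theorem 4.1]. Its proof is in Appendix A.1.

**Theorem 3.2.** *Suppose Assumption 2.1 holds, and let $\mu^*$ be any minimizer of $\hat\phi$ on $[0,1]$. The policy $r_t^\pi=r_{\mu^*}$, $p_t^\pi=p_{\mu^*}$ earns at least as much as every feasible policy and satisfies (3b). Unless $\mu^*$ is degenerate, it also satisfies (3c) and is therefore optimal for problem (3).*

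**Remark 3.3.** *When $\mu^*$ is not degenerate, the reserve $r_{\mu^*}$ is the unique maximizer of $\min\{\Pi(r,c),\alpha\Pi(r,0)\}$. Indeed, this minimum is at most $U(r,\mu^*)$ by (4), and feasibility says that equality holds at $r_{\mu^*}$.*

### 3.2 Random Opportunity Costs

Now let the costs $c_t\ge 0$ be i.i.d., independent of the bids, and observed before the reserve is chosen. Replace $c$ by $c_t$ in (3c). We add a subscript $c$ to the objects of Section 3.1 to show their dependence on the cost, and set

$$\hat\varphi(\mu)\triangleq T\,\mathbb E_c\left[U_c(r_{\mu,c},\mu)\right].$$

The next result corresponds to Theorem 4.3 in the full version of [1].

**Theorem 3.4.** *Suppose Assumption 2.1 holds. Let $\mu^*$ minimize $\hat\varphi$ on $[0,1]$, and suppose that $\mu^*$ is nondegenerate for almost every cost. Then the policy $r_t^\pi=r_{\mu^*,c_t}$, $p_t^\pi=p_{\mu^*,c_t}$ is optimal for problem (3) with random costs.*

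## 4 Comparative Analysis

We first compare the two proofs for a fixed cost. They share the upper bound, since our Step 1 is weak duality written for a single multiplier. They differ in how they reach feasibility. The argument of [1] has three parts:

1. It asserts that $\hat\phi$ is differentiable, with
$$\hat\phi'(\mu)=T\big(U(r_\mu,1)-U(r_\mu,0)\big).\tag{5}$$
This is equation (12) of the full version, in our notation.
2. It takes first-order conditions in the cases $\mu^*=0$, $0<\mu^*<1$ and $\mu^*=1$.
3. It expresses the slack of each constraint in terms of $\hat\phi'(\mu^*)$.

The analytic work lies in the first part. A maximum of affine functions can have kinks, so (5) requires an envelope theorem. The usual justification shows that $r_\mu$ moves continuously with $\mu$, passes this continuity to the right side of (5), and then bounds the difference quotients from both sides.

Our Step 2 replaces all three parts and that justification. It handles both constraints and every position of $\mu^*$ together. It uses neither convexity of $\hat\phi$ nor continuity of $r_\mu$, because its limit in $\mu$ is taken in an inequality between two fixed affine functions. Steps 1 and 2 are the entire proof when the highest bid has no atom at the reserve.

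We next compare the two statements. The one in [1] has no exception, but some exception is necessary.

**Proposition 4.1.** *There is an instance satisfying Assumption 2.1, and a minimizer $\mu^*$ of $\hat\phi$, for which the policy of Theorem 3.2 violates (3c).*

The last result describes all degenerate instances.

**Proposition 4.2.** *Suppose Assumption 2.1 holds and $\mu^*$ is a degenerate minimizer of $\hat\phi$. Then:*

*(i) Formula (5) is false at $\mu^*$.*

*(ii) The buyers' bids are not independent.*

*(iii) For some $\theta\in[0,1]$, the policy of Theorem 3.2 is feasible if it completes a sale with $b^{\mathsf f}=r_{\mu^*}$ only with probability $\theta$. It is then optimal, even among policies that may break ties at the reserve at random.*

By part (i), Theorem 3.2 covers every instance in which the proof of [1] is valid. By part (iii), the reserve and payment rule of [1] are correct in the other instances too, and only the tie-breaking may have to change.

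## A Proof of Results

### A.1 Proof of Theorem 3.2

*Proof.* Write $\hat r=r_{\mu^*}$ and $v=U(\hat r,\mu^*)$. The proposed policy earns $Tv$.

**Step 1 (upper bound).** In expectation, a feasible policy pays at least what $p_0$ and $p_1$ would pay, and hence at least what their mixture $p_{\mu^*}$ would pay. Each reserve is independent of the current bids, so the profit is at most $\sum_t\mathbb E[U(r_t^\pi,\mu^*)]\le Tv$.

**Step 2 (feasibility).** For the proposed policy, constraints (3c) and (3b) read $U(\hat r,0)\ge v$ and $U(\hat r,1)\ge v$. Fix $\nu\in\{0,1\}$ and let

$$S=\{r\ge0:\ U(r,\nu)\ge v\},$$

which is an interval by quasi-concavity. We want to show that $\hat r\in S$. This is trivial if $\nu=\mu^*$. Otherwise, let $\mu$ be strictly between $\mu^*$ and $\nu$. Since $\hat r$ maximizes $U(\cdot,\mu^*)$ and $\mu^*$ minimizes $\hat\phi$,

$$U(r_\mu,\mu^*)\le v\le U(r_\mu,\mu).\tag{6}$$

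The affine function $U(r_\mu,\cdot)$ is therefore at least $v$ at $\nu$ as well. That is, $r_\mu\in S$.

Let $s$ be the point of the closure of $S$ nearest to $\hat r$. For every such $\mu$, the point $s$ lies weakly between $\hat r$ and the maximizer $r_\mu$. Quasi-concavity gives

$$U(s,\mu)\ge U(\hat r,\mu).$$

Letting $\mu\to\mu^*$ shows that $s$ maximizes $U(\cdot,\mu^*)$, so $s=\hat r$ by uniqueness. If $b^{\mathsf f}$ has no atom at $\hat r$, then $U(\cdot,\nu)$ is continuous there by (1). Hence $\hat r\in S$, and the proof is complete in this case.

**Step 3 (atoms).** In general, suppose that $\hat r\notin S$. By Step 2, $\hat r$ is an endpoint of $S$, and by left-continuity it is the left endpoint. So, for $\mu$ as above,

$$U(\hat r+,\nu)>U(\hat r,\nu)\qquad\text{and}\qquad r_\mu>\hat r.\tag{7}$$

By (1) and (4), the first inequality says that $\hat r$ is an atom of $b^{\mathsf f}$ and that $\hat r<c(\nu)$. As $c(1)=0$, this forces $\nu=0$ and $\hat r<c$.

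The second inequality and quasi-concavity give $U(\hat r+,\mu)\ge U(\hat r,\mu)$, so $\hat r\le c(\mu)$ by (1). Letting $\mu\to\mu^*$ and using (2), we get $\hat r=c(\mu^*)$. Thus only (3c) can fail, and only if $\mu^*$ is degenerate. □

### A.2 Proof of Theorem 3.4

*Proof.* The function $r^*$ is nondecreasing because $\Pi$ has increasing differences, so the integrands below are measurable. All of them are bounded above by $\Pi(r^*(0),0)$. Write $\hat r_c=r_{\mu^*,c}$ and $v=\mathbb E_c[U_c(\hat r_c,\mu^*)]\ge0$.

As in Step 1, a feasible policy earns at most $\sum_t\mathbb E[U_{c_t}(r_t^\pi,\mu^*)]\le Tv$, and the proposed policy earns $Tv$. It remains to show that $\mathbb E_c[U_c(\hat r_c,\nu)]\ge v$ for $\nu\in\{0,1\}\setminus\{\mu^*\}$.

For $\mu$ strictly between $\mu^*$ and $\nu$, the chain (6) becomes

$$\mathbb E_c[U_c(r_{\mu,c},\mu^*)]\le v\le\mathbb E_c[U_c(r_{\mu,c},\mu)].$$

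Since $U_c$ is affine in the weight, $\mathbb E_c[U_c(r_{\mu,c},\nu)]\ge v$. By Fatou's lemma for functions bounded above, it suffices to prove that

$$\limsup_{\mu\to\mu^*}U_c(r_{\mu,c},\nu)\le U_c(\hat r_c,\nu)\tag{8}$$

for every cost at which $\mu^*$ is nondegenerate.

Fix such a cost and drop the subscript. For each $s\ne\hat r$, the strict inequality $U(s,\mu)<U(\hat r,\mu)$ holds at $\mu^*$ and hence near it. For those $\mu$, quasi-concavity prevents $s$ from lying between $\hat r$ and $r_\mu$. Therefore $r_\mu\to\hat r$.

If (8) failed, left-continuity would give both inequalities of (7) along a sequence $\mu\to\mu^*$. Step 3 deduces from these inequalities alone that $\mu^*$ is degenerate, a contradiction. □

### A.3 Proof of Proposition 4.1

*Proof.* Let two buyers submit the same bid $b$. With probability $1/2$ it equals $1$, and otherwise it is exponential with mean $1$. Then

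$$\Pi(r,k)=\mathbb E[\mathbf 1\{b\ge r\}(b-k)]$$

is strictly increasing in $r$ on $[0,k]$ and strictly decreasing on $[k,\infty)$. So Assumption 2.1 holds, with $r^*(k)=k$.

Take $\alpha=1/3$ and $c=4/3$. We have $\mathbb E[b\mid b>1]=2$, and $p_\mu(2)=4/3$ for every $\mu$. Hence

$$\hat\phi(\mu)/T\ge U(1+,\mu)=\tfrac23\,\mathbb P\{b>1\}\qquad\text{for all }\mu\in[0,1].$$

At $\mu=1/2$ we have $r_\mu=c(\mu)=1$, so equality holds by (1). Thus $\mu^*=1/2$ minimizes $\hat\phi$.

The corresponding policy uses reserve $1$ and pays $p_{1/2}(x)=(2+x)/3$. The left side of (3c) equals

$$\tfrac T3\,\mathbb E[\mathbf 1\{b\ge1\}(b-2)]=-\tfrac T3\,\mathbb P\{b=1\}=-\tfrac T6<0.\qquad\square$$

### A.4 Proof of Proposition 4.2

*Proof.* Keep the notation $\hat r$ and $v$ of Appendix A.1. Since $c(\mu^*)<c$, we have $\mu^*>0$. The difference $U(\hat r+,\mu)-U(\hat r,\mu)$ is affine in $\mu$. By (1), it vanishes at $\mu^*$ and is positive at $0$. So for some $\delta>0$,

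$$U(\hat r+,\mu)=U(\hat r,\mu)+\delta(\mu^*-\mu).\tag{9}$$

**Part (i).** For $\mu<\mu^*$, combine (9) with $\hat\phi(\mu)\ge T\,U(\hat r+,\mu)$ to get

$$\frac{\hat\phi(\mu^*)-\hat\phi(\mu)}{\mu^*-\mu}\le T\big(U(\hat r,1)-U(\hat r,0)-\delta\big).$$

Letting $\mu\uparrow\mu^*$ rules out (5) at $\mu^*$.

**Part (ii).** Put $k=\hat r=c(\mu^*)$, so that $r^*(k)=k$. Comparing integrands gives, for $\varepsilon>0$,

$$0\ge\frac{\Pi(k+\varepsilon,k)-\Pi(k,k)}{\varepsilon}\ge\mathbb P\{b^{\mathsf s}\le k,\ b^{\mathsf f}\ge k+\varepsilon\}-\mathbb P\{k<b^{\mathsf s}<k+\varepsilon\}.$$

Letting $\varepsilon\downarrow0$ yields $\mathbb P\{b^{\mathsf s}\le k<b^{\mathsf f}\}=0$.

Suppose the buyers were independent. Because $b^{\mathsf f}$ has an atom at $k$, each buyer bids at most $k$ with positive probability. A buyer who exceeds $k$ with positive probability would then be the only one to do so with positive probability, which we have just excluded. Hence $b^{\mathsf f}\le k$ almost surely. But then $\Pi(r,k)=0$ for all $r\ge k$, contradicting the uniqueness of $r^*(k)=k$.

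**Part (iii).** The bound $Tv$ of Step 1 also holds for policies that break ties at the reserve at random. Indeed, their expected profit in one auction under $p_{\mu^*}$ lies between $U(r,\mu^*)$ and $U(r+,\mu^*)$, and both are at most $v$.

If the policy of Theorem 3.2 satisfies (3c), take $\theta=1$. Otherwise $\hat r$ is the left endpoint of the interval $S$ for $\nu=0$, as in Step 3, so

$$U(\hat r,0)<v\le U(\hat r+,0).$$

When a tie at $\hat r$ leads to a sale with probability $\theta$, the profit per period under $p_\mu$ is

$$W(\mu)=\theta\,U(\hat r,\mu)+(1-\theta)\,U(\hat r+,\mu).$$

Choose $\theta$ so that $W(0)=v$. By (9), also $W(\mu^*)=v$. Since $W$ is affine and $\mu^*>0$, it follows that $W(1)=v$. The modified policy therefore earns $Tv$ and meets both constraints with equality. □
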